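# The Minimax Regret of Bilinear Bandits with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bilinear bandit, the agent picks a pair $(x,z)$ from two arbitrary fixed subsets of $\mathbb R^d$ and earns a reward with mean $x^\top\Theta^*z$, where $\Theta^*$ has low rank. We study this problem when the noise has only a finite $(1+\delta)$ moment, $\delta\in(0,1]$. We prove that the minimax regret at rank one is
$$\tilde\Theta\left(\min\left\{T,\ d^{\,1+\frac{\delta}{2+2\delta}}\,T^{\frac1{1+\delta}}\right\}\right).$$
The upper bound needs no exploration distribution and no lower bound on the signal. It extends to every fixed rank at the price of a condition number. For finding an $\varepsilon$-optimal pair, we determine the sample complexity at every fixed rank, with no condition number and without knowledge of the rank. The main tool is a cutting-plane method that amplifies a weak linear signal, based on a Sudakov-type inequality for log-concave measures. We also show that, for every $\delta<1$, general matrix arms are polynomially harder than bilinear arms: a fixed set of them can force regret $\tilde\Omega(d^{1+\frac{\delta}{1+3\delta}}T^{\frac1{1+\delta}})$.

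## 1 Introduction

Many decisions pair two objects, such as a drug with a protein or a flight with a hotel. The low-rank matrix bandit models such a decision by an arm $X\in\mathbb R^{d\times d}$ with mean reward $\langle X,\Theta^*\rangle$, where $\Theta^*$ has rank $r\ll d$. In its original form, the bilinear bandit [9], the arm is $X=xz^\top$, and $x$ and $z$ are chosen from two given sets.

Kang, Hsieh and Lee [10] introduced the version with heavy-tailed rewards (LowHTR). Their algorithm LOTUS has regret $\tilde O(d^{3/2}r^{1/2}T^{1/(1+\delta)})$, given a well-conditioned exploration distribution and a large enough $r$-th singular value. Their lower bound is $\Omega((dr)^{\delta/(1+\delta)}T^{1/(1+\delta)})$. This settles the power of $T$. They leave open the power of $d$, which measures what the low-rank structure is worth.

We determine that power for bilinear arms and nearly determine it for matrix arms when $\delta$ is small. The table lists the exponent $a$ in the regret $d^aT^{1/(1+\delta)}$, for rank one and worst-case fixed arm sets.

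| | Earlier lower bound | Earlier upper bound | This work |
|---|---|---|---|
| Bilinear arms | $\frac{2\delta}{1+\delta}$ | $1+\frac{\delta}{1+\delta}$ | $a=1+\frac{\delta}{2+2\delta}$ |
| Matrix arms | $\frac{2\delta}{1+\delta}$ | $1+\frac{\delta}{1+\delta}$ | $a\ge1+\frac{\delta}{1+3\delta}$ |

The earlier entries follow from [20] and are at least as strong as those of [10].

Our contributions are as follows.

1. We show that $\tilde O(m)$ coarse measurements of a linear function, on any symmetric convex body in $\mathbb R^d$, find a point that attains an $m/d$ fraction of its maximum (Theorem 4.3).
2. We use this to estimate all mean rewards of a bilinear bandit without knowing the rank (Theorem 4.4), and to minimize regret (Theorem 4.5).
3. We prove matching lower bounds (Theorem 5.1). The upper bounds allow martingale noise, while the lower bounds use one fixed reward distribution per arm. The rates are therefore the same in both noise models.
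4. We prove a larger lower bound for matrix arms (Theorem 5.2). Its exponent is within $2\delta^2$ of optimal.

**Notations:** We write $q=(1+\delta)/\delta\ge2$, so that $T^{1/(1+\delta)}=T^{1-1/q}$. The Euclidean norm is $|\cdot|$. A symmetric convex body $K$ has gauge $g_K$. We identify linear functions with vectors and put $\|\ell\|_K=\max_{z\in K}\ell(z)$, whose unit ball is $K^\circ$. The least number of translates of $Q$ that cover $K$ is $N(K,Q)$. Constants may depend on $\delta$. A tilde hides polylogarithmic factors in $d$, $T$, the accuracy and the confidence.

## 2 Related Work

**Bandits under heavy-tailedness.** Truncated means, and lower bounds built from rare large rewards, go back to [2]. Linear bandits were treated in [19]. Tajdini, Scarlett and Jamieson [20] proved a lower bound $\Omega(d^{2/q}T^{1-1/q})$ in dimension $d$. They also proved an upper bound $\tilde O(\sqrt p\,(\log n)^{1/q}T^{1-1/q})$ for $n$ arms in dimension $p$. Keeping one optimal arm for each point of a fine net of rank-one parameters gives $p=d^2$ and $\log n=\tilde O(d)$. This is the upper bound in the table.

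**Low-rank matrix bandits.** For sub-Gaussian noise, upper bounds of order $d^{3/2}\sqrt T$ at fixed rank appear in [7, 9, 16], and a lower bound $\Omega(dr\sqrt T)$ in [16]. Jun et al. [9] conjectured that $d^{3/2}$ is necessary for bilinear arms. Our exponent at $\delta=1$ is $5/4$, and needs only finite variance. Bounds that depend on the arm set are given in [8]. On Euclidean balls, adaptive methods do better by amplifying a weak correlation [6, 14]. We take this idea from those works, but need a different mechanism for arbitrary arm sets and non-Gaussian errors.

**Convex geometry.** Sudakov minoration for log-concave measures, and its dual form, were conjectured in [13, 17]. The version we need loses polylogarithmic factors. We derive it from the Gaussian comparison theorem of [1, 4], by a form of Maurey's empirical method.

## 3 Preliminaries

The agent knows compact sets $\mathcal X,\mathcal Z\subset\mathbb R^d$. At round $t$ it picks $(x_t,z_t)\in\mathcal X\times\mathcal Z$ and observes
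$$y_t=f(x_t,z_t)+\eta_t,\qquad f(x,z)=x^\top\Theta^*z .$$
The regret is $R_T=\sum_{t\le T}(\max f-f(x_t,z_t))$. We work in the spans of $\mathcal X$ and $\mathcal Z$, and $r$ is the rank of $f$ there. Let $\mathcal F_t$ contain the past and the agent's random choices up to and including round $t$.

**Assumption 3.1.** $\mathbb E(\eta_t\mid\mathcal F_t)=0$ and $\mathbb E(|\eta_t|^{1+\delta}\mid\mathcal F_t)\le1$.

**Assumption 3.2.** $\|f\|_\infty:=\max_{\mathcal X\times\mathcal Z}|f|\le1$.

We use four known results.

**Fact 3.3 (Optimal design [11]).** A compact set spanning $\mathbb R^n$ carries a finitely supported distribution whose second moment matrix $\Sigma$ satisfies $z^\top\Sigma^{-1}z\le n$ on the set. We call it the *design* of the set.

**Fact 3.4 (Truncated mean [2]).** Let $Y_1,\dots,Y_n$ be adapted, with conditional mean $\mu$ and conditional absolute $(1+\delta)$ moment at most $B^{1+\delta}$. Clip them at $B(n/\log(2/\zeta))^{1/(1+\delta)}$. With probability $1-\zeta$, their average is then within $CB(\log(2/\zeta)/n)^{1/q}$ of $\mu$. For adapted variables, Freedman's inequality replaces Bernstein's in the proof.

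**Fact 3.5 (Gaussian comparison [1, 4, 12]).** Let $Y$ be a centered log-concave vector in $\mathbb R^n$, and let $G$ be a centered Gaussian with the same covariance. For every norm,
$$\kappa^{-1}\mathbb E\|G\|\le\mathbb E\|Y\|\le\kappa\,\mathbb E\|G\|,\qquad\kappa=C\log^C(2n).$$

**Fact 3.6 (Duality of entropy [18]).** For symmetric convex bodies $K,Q\subset\mathbb R^n$,
$$\log N(K,Q)\le C\log^2(2n)\,\log N\big(Q^\circ,\ K^\circ/(C\log 2n)\big).$$

## 4 Methods

If the best pair has reward $\Delta$, a typical pair may have reward only $\Delta/d$. Measuring one such value takes $(d/\Delta)^q$ rounds. Earlier methods pay for about $d$ such measurements. We show that $\sqrt d$ of them suffice to increase the signal by a constant factor, and we then repeat.

Throughout, the $i$-th randomized step is run with failure probability $\zeta/(2i^2)$. Unless stated otherwise, guarantees hold on the event that no step fails.

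### 4.1 Amplifying a Weak Linear Signal

Let $K$ be a symmetric convex body of dimension at most $d$. A linear function $\ell$ is *$B$-observable* on $K$ if, for every $z\in K$, one round yields a variable with conditional mean $\ell(z)$ and absolute $(1+\delta)$ moment at most $B^{1+\delta}$.

For example, put $K_{\mathcal X}=\operatorname{conv}(\pm\mathcal X)$ and $K_{\mathcal Z}=\operatorname{conv}(\pm\mathcal Z)$. If $x_i\in K_{\mathcal X}$, then $f(\sum_ia_ix_i,\cdot)$ is $2\|a\|_1$-observable on $K_{\mathcal Z}$. One plays a random pair and multiplies the reward by the appropriate signed weight.

For a level $\beta\le B$, put $U=(B\sqrt d/\beta)^q$. If $\beta>B$, the routines below report $\|\ell\|_K\le\beta$ at no cost, which is correct.

**Lemma 4.1.** Let $\ell$ be $B$-observable on $K$.

(a) For finite $\mathcal N\subset K$, all values of $\ell$ on $\mathcal N$ can be estimated within $\beta$ in $\tilde O(U\log(2|\mathcal N|))$ rounds. A linear $\hat\ell$ with $\|\hat\ell-\ell\|_K\le\beta$ can be found in $\tilde O(dU)$ rounds.

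(b) A routine PROBE uses $\tilde O(U)$ rounds. It either returns $z\in K$ with $\ell(z)\ge\beta/(4\sqrt d)$, or correctly reports $\|\ell\|_K\le\beta$.

Part (a) is the estimator of [3, 20]. We need to interpolate between (a) and (b).

For a bounded symmetric random vector $Y$ and $p\ge1$, define
$$Q_p(Y)=\{b:\ \log\mathbb E e^{p\langle b,Y\rangle}\le p\}.$$

**Lemma 4.2.** Let $Y$ have a symmetric log-concave density, with $\|Y\|_K\le\rho$ almost surely. For $0<s\le\rho$,
$$\log N(K,\ sQ_p(Y))\le C\,p\,(\rho/s)^2\log^C(2d).$$

Algorithm 1 tries to refute the hypothesis $\|\ell\|_K\le\gamma$. By convex duality, a refutation is a point at which $\ell$ exceeds $\gamma$. As in the center-of-gravity method, the algorithm keeps the set of surviving hypotheses. It queries only directions along which this set is very concentrated, so one informative answer divides its volume by $e^p$. If no such direction is informative, Lemma 4.2 reduces the search to a short list.

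> **Algorithm 1: AMPLIFY$(K,\ell,\beta,\gamma)$**
>
> Set $\tau=\beta/(32\sqrt d)$ and $p=\beta/\gamma$. For $t=1,2,\dots$:
>
> 1. Suppose no $v\in\gamma K^\circ$ has $\langle b_s,v\rangle\ge c_s$ for all $s<t$. Then find convex weights $w_s$ such that $z=\sum w_sb_s$ satisfies $\sum w_sc_s>\gamma g_K(z)$, and return $z/g_K(z)$.
> 2. Let $V_t=\{v\in2\gamma K^\circ:\langle b_s,v\rangle\ge c_s-\tau/2\text{ for all }s<t\}$, with centroid $\bar v_t$. Let $Y_t$ be the difference of two independent uniform points of $V_t$. Put $K_t=K\cap\frac\tau4Q_p(Y_t)$.
> 3. Run PROBE for $\ell-\bar v_t$ on $K_t$ at level $\beta/8$. If it returns $b_t$, set $c_t=\langle b_t,\bar v_t\rangle+\tau$ and go to the next $t$.
> 4. Otherwise take a smallest $\mathcal N\subset K$ with $K\subset\mathcal N+2K_t$, and estimate $\ell$ on $\mathcal N$ within $\beta/8$. Return a point whose estimate is at least $\beta/4$. If there is none, report $\|\ell\|_K\le\beta$.

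**Theorem 4.3.** Let $\beta/(64\sqrt d)\le\gamma\le\beta/16$. AMPLIFY either returns $z\in K$ with $\ell(z)\ge\gamma$, or correctly reports $\|\ell\|_K\le\beta$. It uses $\tilde O(U\,d\gamma/\beta)$ rounds.

The proofs are in Appendix A.

### 4.2 CROCUS: Estimation When the Rank Is Unknown

Our algorithm is named **CRO**ss approximation with **CU**tting plane**S**. It grows a small table of values of $f$. As in maximal-volume cross approximation [5], a table whose determinant cannot be increased determines the whole function. Let $H=\{\frac12,1,2,4,\dots\}\cap[\frac12,\sqrt d]$.

> **Algorithm 2: CROCUS$(\Delta)$**, for $\Delta\le1$
>
> Set $\sigma=\Delta/d$. Keep rows $x_1,\dots,x_n\in K_{\mathcal X}$ and columns $z_1,\dots,z_n\in K_{\mathcal Z}$, initially $x_1=z_1=0$. Write $F=(f(x_k,z_l))_{k,l}$. After any appending, pad the lists with $0$ to equal length and return to line 1.
>
> 1. Estimate $F$ entrywise so that $\|\hat F-F\|_{\rm op}\le\sigma$. Let $(s_i,a_i,b_i)_{i\le j}$ be the singular triples of $\hat F$ with $s_i>\sigma$. Put $J=j+1$, $\bar x_i=\sum_ka_{ik}x_k$ and $\bar z_i=\sum_lb_{il}z_l$.
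> 2. For each $i\le j$, run AMPLIFY on $f(\bar x_i,\cdot)$ and on $f(\cdot,\bar z_i)$, with $\gamma_i=3s_i$ and $\beta_i=48\max\{s_i,\sqrt{\Delta s_i}\}$. If a point is returned, append it.
> 3. For each $h\in H$, draw $\tilde O(h^2)$ points $x$ from the design of $K_{\mathcal X}$. For each $x$:
>    - Obtain estimates $\hat w_i$ of $w_i=f(x,\bar z_i)$ within $h\sigma$. If some $|\hat w_i|>3s_i+h\sigma$, append $x$.
>    - Otherwise let $c_i$ be $\hat w_i/s_i$ clipped to $[-3,3]$. Run PROBE on $f(x-\sum c_i\bar x_i,\cdot)$ at level $64h\sigma\sqrt{Jd}$. If it returns $z$, append both $x$ and $z$.
> 4. For each $i$ with $s_i>\Delta$, find linear $\hat u_i,\hat v_i$ uniformly within $\Delta$ of $f(\cdot,\bar z_i)$ and $f(\bar x_i,\cdot)$. Output $\hat f(x,z)=\sum_{s_i>\Delta}\hat u_i(x)\hat v_i(z)/s_i$ and the error bound $2500J\Delta$.

**Theorem 4.4.** Let $\varepsilon\le1$. Run CROCUS with $\Delta=\varepsilon,\varepsilon/2,\dots$ until its error bound is at most $\varepsilon$. With probability $1-\zeta$, the output satisfies $\|\hat f-f\|_\infty\le\varepsilon$, and the number of rounds is
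$$\tilde O\left(r^{O(q)}\,d^{\,q+\frac12}\,\varepsilon^{-q}\right).$$

In particular, a maximizer of $\hat f$ is $2\varepsilon$-optimal. The algorithm is not given $r$, and no singular value of $\Theta^*$ enters the bound. The proof is in Appendix B.

### 4.3 CROCUS: Regret When the Rank Is Known

Let $D_r$ be the $\|\cdot\|_\infty$-distance from $f$ to the bilinear forms of rank below $r$. Define the condition number $\chi=\|f\|_\infty/D_r$. It does not depend on the scale of $\Theta^*$, and $\chi=1$ when $r=1$.

**Theorem 4.5.** There is an algorithm, given $\mathcal X,\mathcal Z,\delta,r$ and $T$ but not $\chi$, with
$$\mathbb E R_T\le\tilde O\left(r^{O(1)}\chi\ d^{\,1+\frac{\delta}{2+2\delta}}\,T^{\frac1{1+\delta}}\right).$$

The algorithm uses Theorem 4.4 to find $r$ informative rows and columns, and learns them. It then runs a linear bandit in dimension $2dr$, whose model error is of second order, as in [9, 10]. The details are in Appendix C. The doubling trick removes the need to know $T$.

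## 5 Lower Bounds

In both theorems $d$ exceeds a constant depending on $\delta$, and $T\ge1$ is arbitrary. The arms and $\Theta^*$ have Frobenius norm at most one.

**Theorem 5.1.** There are finite sets $\mathcal X,\mathcal Z\subset\mathbb R^d$ with the following property. For every algorithm there are a rank-one $\Theta^*$ and a fixed reward distribution for each pair, satisfying Assumption 3.1, such that
$$\mathbb E R_T\ge\min\left\{T,\ d^{\,1+\frac{\delta}{2+2\delta}}\,T^{\frac1{1+\delta}}\right\}\Big/\log^Cd .$$
For $\varepsilon\le1/40$, finding an $\varepsilon$-optimal pair with probability above $1/2$ on all such instances takes at least $d^{q+1/2}\varepsilon^{-q}/\log^Cd$ rounds.

Thus Theorems 4.4 and 4.5 have the optimal powers of $d$, $\varepsilon$ and $T$.

CROCUS relies on holding $x$ fixed while varying $z$. A general set of matrix arms need not allow this. The agent can then only choose arms whose left factors are slightly correlated, and heavy-tailed noise can hide that correlation in very rare rewards.

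**Theorem 5.2.** There is a fixed finite set of $d\times d$ matrix arms with the following property. For every algorithm there are a rank-one $\Theta^*$ and noise satisfying Assumption 3.1 such that
$$\mathbb E R_T\ge\min\left\{T,\ d^{\,1+\frac{\delta}{1+3\delta}}\,T^{\frac1{1+\delta}}\right\}\Big/\log^Cd .$$

Here the noise depends on the history, as the model of [10] permits. The exponent exceeds that of Theorem 4.5 exactly when $\delta<1$. The proofs are in Appendix D.

## 6 Conclusions

We determined the minimax regret of rank-one bilinear bandits under every moment order in $(1,2]$, and the sample complexity at every fixed rank, up to logarithmic factors. Both are governed by the cost of $\sqrt d$ measurements of a typical reward. When the variance may be infinite, general matrix arms need polynomially more.

**Limitations:** The algorithms are not computationally efficient, and their dependence on $r$ is not sharp. For $r\ge2$, the regret bound contains $\chi$, although the sample complexity does not. For matrix arms, a gap of $\frac{2\delta^2}{(1+\delta)(1+3\delta)}$ remains in the exponent of $d$.

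# Appendix

## A Analysis of Theorem 4.3

### A.1 Proof of Lemma 4.1

**Lemma A.1.** Let $\nu$ be a seminorm with $\max_K\nu>\beta$, and let $b$ follow the design of $K$. Then some $h\in H$ has
$$\mathbb P\big(\nu(b)\ge h\beta/\sqrt d\big)\ge\frac1{8h^2|H|}.$$

*Proof.* Choose a linear $\ell$ with $|\ell|\le\nu$ and $\|\ell\|_K=\max_K\nu$. Fact 3.3 and Cauchy–Schwarz give $\|\ell\|_K^2\le d\,\mathbb E\ell(b)^2$. So $S=\sqrt d\,\nu(b)/\max_K\nu$ satisfies $S\le\sqrt d$ and $\mathbb ES^2\ge1$. Now take expectations in $S^2\le\frac14+\sum_{h\in H}4h^2\mathbf 1\{S\ge h\}$. ∎

*Part (a).* Draw $b$ from the design and observe $Y$ with mean $\ell(b)$. For each $z\in K$, the variable $z^\top\Sigma^{-1}b\,Y$ has mean $\ell(z)$. Its $(1+\delta)$ moment is at most $(B\sqrt d)^{1+\delta}$, since $\mathbb E(z^\top\Sigma^{-1}b)^2\le d$. Fact 3.4 and a union bound give the first claim.

For the second, take a $\frac12$-net of $K$ in the gauge $g_K$, of size at most $5^d$, and estimate $\ell$ on it within $\beta/4$. Pick any linear $\hat\ell$ within $\beta/4$ of these estimates. Then $|\hat\ell-\ell|\le\beta/2$ on the net, so $\|\hat\ell-\ell\|_K\le\beta$.

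*Part (b).* For each $h\in H$, draw $\tilde O(h^2)$ points from the design and estimate $\ell$ at each within $h\beta/(4\sqrt d)$. If an estimate has modulus at least $3h\beta/(4\sqrt d)$, return that point with the matching sign. Its value is at least $h\beta/(2\sqrt d)\ge\beta/(4\sqrt d)$.

If $\|\ell\|_K>\beta$, Lemma A.1 shows that such a point is found. Level $h$ costs $\tilde O(h^{2-q}U)$ rounds, and $q\ge2$. ∎

### A.2 Proof of Lemma 4.2

Write $Q=Q_p(Y)$ and $\Lambda(\xi)=\log\mathbb Ee^{\langle\xi,Y\rangle}$. The function $\Lambda$ is convex, nonnegative and coercive. By convexity, $\xi/\max\{p,\Lambda(\xi)\}\in Q$ for every $\xi$.

Fix $x\in\frac12Q^\circ$. Then $\langle\xi,x\rangle\le\frac12(p+\Lambda(\xi))$, so
$$\langle\xi,x\rangle-\Lambda(\xi)\le\tfrac12\big(p-\Lambda(\xi)\big).$$
The left side therefore attains its maximum at some $\xi$. Tilt the law $\mu$ of $Y$ by $e^{\langle\xi,\cdot\rangle}$. The resulting law $\mu_x$ is log-concave, has mean $x$, and satisfies $\mathrm{KL}(\mu_x\|\mu)=\langle\xi,x\rangle-\Lambda(\xi)\le p$.

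Let $\bar Y$ be the average of $M$ independent samples from $\mu_x$. It is log-concave, and its covariance is that of $\mu_x$ divided by $M$. Applying Fact 3.5 once in each direction gives
$$\mathbb E\|\bar Y-x\|_K\le\frac{\kappa^2}{\sqrt M}\,\mathbb E_{\mu_x}\|Y-x\|_K\le\frac{2\kappa^2\rho}{\sqrt M}.$$
Given $t>0$, take $M=\lceil(4\kappa^2\rho/t)^2\rceil$. The event $E_x=\{\|\bar Y-x\|_K\le t\}$ then has probability at least $1/2$ under $\mu_x^{\otimes M}$. Data processing gives
$$Mp\ge\tfrac12\log\frac1{\mu^{\otimes M}(E_x)}-\log2,\qquad\text{so}\qquad\mu^{\otimes M}(E_x)\ge\tfrac14e^{-2Mp}.$$
Points more than $2t$ apart have disjoint events. Hence $N(\frac12Q^\circ,2tK^\circ)\le4e^{2Mp}$. Take $t=s/(4C\log2d)$ and apply Fact 3.6 to $K$ and $sQ$. ∎

### A.3 Proof of Theorem 4.3

Since $\|\bar v_t\|_K\le2\gamma\le B$, the function $\ell-\bar v_t$ is $2B$-observable. By Lemma 4.1(b), every recorded pair satisfies $\ell(b_t)\ge c_t$.

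*Exit at line 1.* Every $v\in\gamma K^\circ$ has $\min_s(\langle b_s,v\rangle-c_s)<0$. By compactness and the minimax theorem, there are convex weights with
$$\max_{v\in\gamma K^\circ}\sum_sw_s(\langle b_s,v\rangle-c_s)<0 .$$
That is, $\gamma g_K(z)<\sum w_sc_s\le\ell(z)$. So $z\neq0$, and the returned point has value above $\gamma$.

*Exit at line 4.* A returned point has value at least $\beta/8\ge\gamma$. Otherwise $\ell\le3\beta/8$ on $\mathcal N$. The report of PROBE gives $\ell\le\beta/8+2\gamma\le\beta/4$ on $K_t$. Hence $\ell\le7\beta/8$ on $K$.

*Number of iterations.* Let $X$ be uniform on $V_t$. Since $4b_t/\tau\in Q_p(Y_t)$, Markov's and Jensen's inequalities give
$$\frac{\operatorname{vol}V_{t+1}}{\operatorname{vol}V_t}=\mathbb P\big(\langle b_t,X-\bar v_t\rangle\ge\tau/2\big)\le e^{-2p}\,\mathbb Ee^{p\langle4b_t/\tau,Y_t\rangle}\le e^{-p}.$$
If line 1 does not exit, take a feasible $v$. Then $V_t\supset v+\frac\tau2K^\circ$, because $\tau/2\le\gamma$ and $b_s\in K$. So $V_t$ has nonempty interior, and $e^{-p(t-1)}\ge(\tau/4\gamma)^d$. There are thus $\tilde O(d\gamma/\beta)$ iterations, each costing $\tilde O(U)$ rounds.

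*Cost of line 4.* Cover $K$ by translates of $\frac\tau4Q_p(Y_t)$, and pick one point of $K$ in each. This gives a set $\mathcal N$ with $K\subset\mathcal N+2K_t$. Lemma 4.2 with $\rho=4\gamma$ gives
$$\log|\mathcal N|=\tilde O(p\gamma^2/\tau^2)=\tilde O(d\gamma/\beta).$$
Lemma 4.1(a) completes the proof. ∎

## B Proof of Theorem 4.4

**The potential.** Let $\Phi=\log\det(I+FF^\top/\sigma^2)$. Appending a row or a column never decreases $\Phi$. Appending a column with entries $c$ raises it by $\log(1+c^\top(\sigma^2I+FF^\top)^{-1}c)$. So appending $z$ gains at least $\log2$ whenever some $a\ne0$ satisfies
$$f\Big(\sum_ka_kx_k,\ z\Big)^2\ge\sigma^2|a|^2+|F^\top a|^2.\tag{1}$$
The same criterion holds for rows, with the roles exchanged.

**Every restart gains $\log 2$.** Since $s_i>\sigma\ge\|\hat F-F\|_{\rm op}$, we have $\sigma^2+|F^\top a_i|^2\le5s_i^2$, and likewise for $Fb_i$. So (1) covers line 2 and the first case of line 3.

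Consider the second case of line 3. There $|c_is_i-w_i|\le2h\sigma$. Let $w=(f(x,z_l))_l$, so that $w_i=\langle w,b_i\rangle$. We may assume that appending $x$ alone gains less than $\log2$.

A unit vector $b$ orthogonal to $b_1,\dots,b_j$ has $|Fb|\le2\sigma$. By the row form of (1), it has $|\langle w,b\rangle|\le3\sigma$. So the component of $w$ orthogonal to $b_1,\dots,b_j$ has length at most $3\sigma$.

Let $F'$ be $F$ with the row $w$ appended, and put $a=(-\sum c_ia_i,\,1)$. Then
$$F'^\top a=w-\sum_ic_is_ib_i-(F-\hat F)^\top\sum_ic_ia_i .$$
Using $h\ge\frac12$, we get
$$|F'^\top a|\le3\sigma+2h\sigma\sqrt j+3\sigma\sqrt j\le14h\sigma\sqrt J,\qquad\sigma|a|\le6h\sigma\sqrt J.$$
The point $z$ returned by PROBE has $f(x-\sum c_i\bar x_i,z)\ge16h\sigma\sqrt J$. So (1) holds for $F'$.

The matrix $F$ has rank at most $r$ and entries bounded by one. Hence $(n-1)\log2\le r\log(1+n^2/\sigma^2)$, which gives $n=\tilde O(r)$. Weyl's inequality gives $j\le r$.

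**Accuracy.** Suppose line 4 is reached. Line 2 has certified that $f(\bar x_i,\cdot)$ and $f(\cdot,\bar z_i)$ are bounded by $\beta_i$, and $\beta_i\le48\sqrt d\,s_i$. Define
$$\tilde f(x,z)=\sum_{i\le j}\frac{f(x,\bar z_i)f(\bar x_i,z)}{s_i},\qquad\nu(x)=\max_{z\in\mathcal Z}|f(x,z)-\tilde f(x,z)|.$$
Then $\nu$ is a seminorm, fixed before the draws in line 3. Every $x$ drawn at level $h$ satisfies
$$\nu(x)\le64h\sigma\sqrt{Jd}+\sum_{i\le j}\frac{2h\sigma}{s_i}\beta_i<160J\Delta\cdot\frac h{\sqrt d}.$$
By Lemma A.1, $\|f-\tilde f\|_\infty\le160J\Delta$.

A term of $\tilde f$ with $s_i\le\Delta$ is at most $\beta_i^2/s_i=48^2\Delta$. A term with $s_i>\Delta$ has both factors bounded by $48s_i$, so line 4 estimates it within $97\Delta$. Altogether $\|\hat f-f\|_\infty\le2500J\Delta$.

**Cost.** All linear functions used are $O(n)$-observable. Lines 1 and 3 cost $\tilde O(n^{O(q)}\sigma^{-q})$ rounds, because $h^2(h\sigma)^{-q}=O(\sigma^{-q})$. Line 4 costs $\tilde O(n^{O(q)}d^{1+q/2}\Delta^{-q})$.

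The parameters in line 2 satisfy the hypothesis of Theorem 4.3. Since $\beta_i\ge\sqrt{\Delta s_i}$ and $s_i>\Delta/d$, each call costs $\tilde O(n^{O(q)})$ times
$$d^{1+q/2}\,s_i\,\beta_i^{-1-q}\le d^{1+q/2}\,s_i^{(1-q)/2}\Delta^{-(1+q)/2}\le d^{\,q+1/2}\Delta^{-q}.$$
There are $n$ passes, and the halving stops at some $\Delta\ge\varepsilon/(5000(r+1))$. ∎

## C Proof of Theorem 4.5

Take $\zeta=1/T$ and $\Delta=(d^{q+1/2}/T)^{1/q}$. We must show that the regret is $\tilde O(r^{O(1)}\chi\,T\Delta)$. Each round costs at most $2\|f\|_\infty=2\chi D_r$, so we may assume $\Delta<D_r\le1$.

**Stage 1.** Apply Theorem 4.4 with $\varepsilon=1,\frac12,\dots$. Stop when $\hat f$ has an $r\times r$ table, on some $x_1,\dots,x_r\in\mathcal X$ and $z_1,\dots,z_r\in\mathcal Z$, with least singular value at least $2r\varepsilon$. The corresponding table $G$ of $f$ then has least singular value at least $r\varepsilon$.

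To see when this happens, let $G_0$ be an $r\times r$ table of $f$ with the largest absolute determinant. By Cramer's rule, $f(x,z)=\phi(x)^\top G_0\psi(z)$, with all entries of $\phi$ and $\psi$ in $[-1,1]$. Deleting the last singular value of $G_0$ shows that $D_r\le r\,\sigma_{\min}(G_0)$. So the stage stops once $\varepsilon\le D_r/(3r^2)$, and the final $\varepsilon$ is at least $D_r/(6r^2)$.

The stage takes $\tilde O(T(r^{O(1)}\Delta/D_r)^q)$ rounds, and at most $T$. Since $\min\{1,a^q\}\le a$, its regret is $\tilde O(r^{O(1)}\chi T\Delta)$.

**Stage 2.** Put $u(x)=(f(x,z_i))_i$ and $v(z)=(f(x_i,z))_i$. Since $f$ has rank $r$, we have $f=u^\top G^{-1}v$.

Use Lemma 4.1(a) to estimate every coordinate of $u$ and $v$ uniformly within $(\varepsilon\Delta/\sqrt d)^{1/2}$. Since $1+3q/4\le q+1/2$, the number of rounds is
$$\tilde O\big(r\,d^{1+3q/4}(\varepsilon\Delta)^{-q/2}\big)\le\tilde O\big(rT(\Delta/\varepsilon)^{q/2}\big).$$
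As $q/2\ge1$, the regret is again $\tilde O(r^{O(1)}\chi T\Delta)$.

**Stage 3.** Write
$$f=\hat u^\top G^{-1}v+u^\top G^{-1}\hat v-\hat u^\top G^{-1}\hat v+(u-\hat u)^\top G^{-1}(v-\hat v).$$
The first three terms are linear in the known features $(\hat u(x)\otimes z,\ x\otimes\hat v(z))\in\mathbb R^{2dr}$. The last term is at most $\Delta/\sqrt d$.

Run phased elimination as in [15]. In phase $i$, apply the estimator of Lemma 4.1(a) with accuracy $2^{-i}$, using the design of the surviving features. This takes $\tilde O((2dr)^{1+q/2}2^{iq})$ rounds.

The estimator targets the least-squares fit to $f$ under that design. By Fact 3.3, this fit is within $\sqrt{2dr}\cdot\Delta/\sqrt d$ of the linear part of $f$ on the survivors. So $f$ is estimated within $e_i=2^{-i}+(\sqrt{2r}+1)\Delta$.

Keep the pairs within $2e_i$ of the best estimate. An optimal pair survives, and every survivor has gap at most $4e_i$. Summing over phases, the regret is
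$$\tilde O\big((dr)^{1/2+1/q}T^{1-1/q}+\sqrt r\,T\Delta\big)=\tilde O(rT\Delta).\qquad∎$$

## D Proofs of the Lower Bounds

### D.1 Preliminaries

Put $\lambda=\log d$. A probability is *negligible* if it is $O(d^{-A})$ for every $A$, uniformly over agents.

Let $d^{1/3}\le k\le d$ and $n=\lfloor k/\lambda^2\rfloor$. A *code* is a sample of $M=\lceil e^k\rceil$ independent standard Gaussian vectors, in dimension at most $2d$.

In a *query game* there is a hidden vector $w$. The agent adaptively picks at most $n$ polynomials $P_t$ of degree at most two, each bounded by $4d$ on the code. It receives $P_t(w)+\varsigma g_t$, where the $g_t$ are standard Gaussian and $\varsigma\in[1/d,1]$. It then names a unit vector $e$, and *wins* if $|\langle e,w\rangle|>\lambda$.

**Lemma D.1.** With probability $1-o(1)$, the code has the following property. For every agent, the winning probability when $w$ is uniform on the code exceeds that when $w$ is standard Gaussian by at most $2e^{-k/4}$.

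*Proof.* The sets $\{P>0\}\cap\{\langle e,\cdot\rangle^2>\lambda^2\}$, with $\deg P\le4$, form a class of VC dimension $O(d^4)$. So with probability $1-o(1)$, the two laws of $w$ agree within $e^{-k/3}$ on all of them.

Fix the agent's randomness and an answer sequence. Its likelihood is bounded by $d^n$, and its level sets in $w$ are defined by quartic polynomials. Integrating over levels, the density of seeing these answers and winning differs by at most $d^ne^{-k/3}$ between the two laws.

Integrate over answers in $[-5d,5d]^n$. The total difference is at most $(10d^2)^ne^{-k/3}\le e^{-k/4}$. For $w$ in the code, the answers leave this box with probability at most $e^{-k/4}$. ∎

We also use the following identity. If $I$ is Bernoulli$(\pi)$ and independent of $W$, then $IW/\pi$ has mean $\mathbb EW$, and
$$\|IW/\pi\|_{L^{1+\delta}}=\pi^{-1/q}\,\|W\|_{L^{1+\delta}}.\tag{2}$$
A reward with the correct conditional mean and conditional $L^{1+\delta}$ norm at most $\frac12$ satisfies Assumption 3.1.

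### D.2 Proof of Theorem 5.1

**The instance.** Take $k=\lceil\sqrt d\rceil$ and a code in $\mathbb R^d$. Let $\mathcal X=\mathcal Z$ consist of the normalized codewords. With probability $1-o(1)$, Lemma D.1 holds, all codewords have length in $[\sqrt d/2,2\sqrt d]$, and:

$(\ast)$ For every orthogonal projection $\Pi$ of rank at most $n$, at most $d^2$ arms $x$ have $|\Pi x|^2>C_0k/d$.

To see $(\ast)$, fix $\Pi$. A codeword $c$ has $|\Pi c|^2>Ck$ with probability at most $e^{-3k}$. So $d^2$ codewords do so with probability at most $e^{-kd^2}$. Now take a union bound over a $1/d$-net of projections, of size $d^{O(nd)}$.

Fix such a code. Let $u,v$ be independent uniform codewords, and put $\Theta^*=\Delta uv^\top/(4d)$ with $\Delta\le\frac12$. The best pair has mean at least $\Delta/16$.

**Lemma D.2.** Suppose an agent receives $\langle x_t,u\rangle+g_t$ for at most $n$ adaptively chosen $x_t\in\mathcal X$, and then names $x\in\mathcal X$. Then $\mathbb P(|\langle x,u\rangle|>\lambda)$ is negligible.

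*Proof.* By Lemma D.1 we may take $u$ standard Gaussian. Let $m_t$ be its posterior mean, and let $\Pi_t$ project onto the span of $x_1,\dots,x_t$. For each arm $x$, the process $\langle x,m_t\rangle$ is a martingale with conditionally Gaussian increments. Its predictable variance is
$$x^\top\Big(I-\big(I+\textstyle\sum_{s\le t}x_sx_s^\top\big)^{-1}\Big)x\le|\Pi_tx|^2 .$$
Call $x$ *heavy* from the first $t$ with $|\Pi_tx|^2>C_0k/d$. This is known before the $t$-th answer.

Until they become heavy, all $M$ martingales stay within $\lambda/3$, except with probability $2M\exp(-\lambda^2d/(18C_0k))$. This is negligible because $k^2=O(d)$.

By $(\ast)$, at most $d^2$ arms ever become heavy. List them in the order in which they do. The later increments of each listed arm have total variance at most one. So their sums all stay within $\lambda/3$, except with probability $2d^2e^{-\lambda^2/18}$.

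Finally, given the answers, $\langle x,u\rangle$ is Gaussian around its posterior mean with variance at most one. ∎

**The rewards.** Call a pair *typical* if $|\langle x,u\rangle|\le\lambda$ and $|\langle z,v\rangle|\le\lambda$. In each round draw independent standard Gaussians $g,g'$, and independent coins $I,I'$ with means $\pi=(\Delta\lambda^2/d)^q$ and $\pi'=(2\Delta)^q$. Set
$$y=\begin{cases}\dfrac I\pi\cdot\dfrac\Delta{4d}\,(\langle x,u\rangle+g)(\langle z,v\rangle+g')&\text{if the pair is typical},\\[2mm] I'f(x,z)/\pi'&\text{otherwise.}\end{cases}$$
By (2), Assumption 3.1 holds. Choose
$$\Delta=\min\{\tfrac12,\ d\lambda^{-2}(n/4T)^{1/q}\},$$
so that $T\pi\le n/4$ and $T\pi'\le n(2d)^q$.

**The regret.** Couple this game with an *ideal* game in which the first formula is always used. With probability at least $3/4$, at most $n$ rounds have $I=1$. Condition on coins for which this holds. The ideal game is then a query game for $u$, and also one for $v$. By Lemma D.2, each round of it is atypical with negligible probability.

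The two games agree until an atypical pair is played in a round with $I=1$ or $I'=1$. The expected number of rounds with $I=1$ or $I'=1$ is polynomial in $d$. Hence, with probability $3/4-o(1)$, the games agree throughout and at least half of the rounds are typical.

A typical pair has gap above $\Delta/20$. So $\mathbb ER_T\ge T\Delta/80$ on average over $(u,v)$, and hence for some $(u,v)$.

For the second claim, take $\Delta=20\varepsilon$ and any $T\le n/(4\pi)$. The same argument shows that the recommended pair is typical with probability $3/4-o(1)$. ∎

### D.3 Proof of Theorem 5.2

**The instance.** Let $R_0=\lceil\lambda^5\rceil$, $R_1=\lceil R_0\lambda^6\rceil+1$, $R=R_0R_1$ and $m=\lfloor d/R\rfloor$. Take $k=\lfloor m^{q/(q+2)}\rfloor$. A codeword consists of $R$ pairs of vectors in $\mathbb R^m$. Let $(a_c,b_c)_{c\le R}$ be their normalizations. The corresponding arm is the block-diagonal matrix $R^{-1}\bigoplus_ca_cb_c^\top$, padded with zeros.

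Let $(u_c,v_c)_{c\le R}$ be a uniform codeword, and concatenate its parts into $u$ and $v$. Put $\Theta^*=\Delta uv^\top/(4Rm)$ with $\Delta\le\frac12$. An arm has mean $\theta W$, where
$$\theta=\frac{\Delta}{4R^2m},\qquad W=\sum_c\langle a_c,u_c\rangle\langle b_c,v_c\rangle .$$

With probability $1-o(1)$, Lemma D.1 holds, all parts have length in $[\sqrt m/2,2\sqrt m]$, and the following holds with $\omega^2=Ck/m$:

$(\ast\ast)$ Fix one of the $2R$ positions. Let $a_1,\dots,a_j$ be the unit vectors in that position of any $j\le n$ distinct arms. Then $\sum_t|\Pi_{t-1}a_t|^2\le j\omega^2/2$, where $\Pi_{t-1}$ projects onto the span of $a_1,\dots,a_{t-1}$.

Indeed, for a fixed tuple, the same sum before normalization is chi-squared with at most $j^2\le jk$ degrees of freedom. It exceeds $Cjk$ with probability at most $e^{-3jk}$, and there are at most $M^j$ tuples. Fix such a code. The best arm has $W\ge Rm/4$.

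**Straightening the arms.** Suppose up to $n$ distinct arms are named in sequence. Treat each position separately. Place the new vector $a$ in the first of the bins $1,2,\dots$ in which its projection onto the span of the current members has length at most $\omega$. Let $\tilde a$ be the normalized residual. Then $|\tilde a-a|\le2\omega$, and the vectors $\tilde a$ within a bin are orthonormal.

By $(\ast\ast)$, fewer than half of the vectors that reach a bin are passed on. So at most $2\lambda$ bins are used. Let $G_c$ and $G'_c$ be the Gram matrices of the $\tilde a_{tc}$ and of the $\tilde b_{tc}$, and let $\circ$ denote the entrywise product. We claim
$$\|G_c\|_{\rm op}\le2\lambda,\qquad\|G'_c\|_{\rm op}\le2\lambda,\qquad G_c\circ G'_c\succeq\tfrac12I.\tag{3}$$
The first two bounds follow from the number of bins.

For the third, take an index set $S$ and apply Gram–Schmidt to the original vectors indexed by $S$. By $(\ast\ast)$, the resulting orthonormal family is within Frobenius distance $3\omega\sqrt{|S|}$ of the straightened one. So the $S\times S$ blocks of $G_c-I$ and $G'_c-I$ have squared Frobenius norm $O(\lambda\omega^2|S|)$.

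Let $E=G_c\circ G'_c-I$. By Cauchy–Schwarz, each row of $E$ has $\ell_1$ norm at most $2\lambda$. Hence, for $|S|\le|S'|$,
$$\sum_{s\in S,\,t\in S'}|E_{st}|\le\min\{2\lambda|S|,\ C\lambda\omega^2|S'|\}\le C\lambda\omega\sqrt{|S||S'|}.$$
A nonnegative unit vector is a nonnegative combination of normalized indicator vectors, with total weight $O(\sqrt\lambda)$. So $\|E\|_{\rm op}=O(\lambda^2\omega)\le\frac12$, which proves (3).

Put $\alpha_{tc}=\langle\tilde a_{tc},u_c\rangle$ and $\beta_{tc}=\langle\tilde b_{tc},v_c\rangle$. The *answer* to the $t$-th named arm is
$$\tilde W_t=\sum_c\alpha_{tc}\beta_{tc}+g_t/d .$$

**Lemma D.3.** Suppose an agent names fewer than $n$ arms, sees their answers, and then names a unit vector $e\in\mathbb R^m$. For each $c$, both $\mathbb P(|\langle e,u_c\rangle|>\lambda)$ and $\mathbb P(|\langle e,v_c\rangle|>\lambda)$ are negligible.

*Proof.* By Lemma D.1 we may take $(u,v)$ standard Gaussian. Fix the agent's randomness. Split the indices $c$ into $R_1$ groups of size $R_0$. For a group $\Gamma$, let $S_\Gamma=\sum_{c\in\Gamma}D_cG_cD_c$, where $D_c=\operatorname{diag}((\beta_{sc})_s)$. Let $\mathcal G_t$ be the event that, for the first $t$ arms:

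1. all $|\alpha_{sc}|$ and $|\beta_{sc}|$ are at most $\lambda$;
2. $S_\Gamma\succeq I$ for every group $\Gamma$.

The event $\mathcal G_0$ is sure. We show that $\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})$ is negligible.

*The other groups act as noise.* Fix $\Gamma$, and condition on $v_c$ for $c\notin\Gamma$. The other groups add to the answers a centered Gaussian sequence with covariance $\sum_{\Gamma'\ne\Gamma}S_{\Gamma'}$. While condition 2 holds for them, this covariance is at least $R_0\lambda^6I$.

Consider an auxiliary game that reveals $y_{sc}=\alpha_{sc}\beta_{sc}+\lambda^3g_{sc}$ for each $c\in\Gamma$. Sum these over $c$, and add a sequentially sampled Gaussian sequence with covariance
$$\sum_{\Gamma'\ne\Gamma}S_{\Gamma'}+(d^{-2}-R_0\lambda^6)I .$$
Along every answer sequence on which condition 2 holds for the other groups, this gives the same density as the original game. It therefore suffices to bound failures of $\Gamma$ in the auxiliary game, on the event that condition 1 holds for $\Gamma$ up to time $t$. In that game the posterior is a product over $c\in\Gamma$.

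*Condition 1.* Outside a negligible event, $|y_{sc}|\le2\lambda^4$. The negative log-posterior of $(u_c,v_c)$ is, up to a constant,
$$\tfrac12|u_c|^2+\tfrac12|v_c|^2+\frac1{2\lambda^6}\sum_{s\le t}(y_{sc}-\alpha_{sc}\beta_{sc})^2 .$$
This function is even. Condition 1 defines a symmetric convex set, on which (3) bounds the Hessian below by $(1-O(1/\lambda))I\succeq\frac12I$. The posterior restricted to this set is thus centered and strongly log-concave.

For any unit $e$ determined by the first $t$ answers, the restricted posterior gives the event $|\langle e,u_c\rangle|>\lambda$ probability at most $2e^{-\lambda^2/4}$. The same holds for $v_c$. Taking $e=\tilde a_{t+1,c}$ and $e=\tilde b_{t+1,c}$ gives condition 1 at time $t+1$.

*Condition 2.* Condition also on $(u_c)_{c\in\Gamma}$, with $|\alpha_{sc}|\le\lambda$ for $s\le t$. The $v_c$ are then independent Gaussians, with covariances between $\frac12I$ and $I$. By the Schur product theorem and (3), for the first $t+1$ arms,
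$$\mathbb E\,D_cG_cD_c\succeq\tfrac12G_c\circ G'_c\succeq\tfrac14I.$$
If some $\beta_{sc}$ has conditional mean above $2\lambda$ in modulus, then condition 1 at time $t+1$ has negligible conditional probability. This case is already accounted for.

Otherwise, multiply each summand by $\mathbf 1\{\max_s|\beta_{sc}|\le3\lambda\}$. The truncated summands are independent and positive semidefinite, with norm at most $18\lambda^3$ and mean at least $\frac15I$. The matrix Chernoff bound [21] gives $S_\Gamma\succeq I$, except with probability $ne^{-\Omega(\lambda^2)}$.

Summing over groups and times, all $\mathcal G_t$ hold outside a negligible event. The bound proved under condition 1 then applies to the vector $e$ named by the agent. ∎

**The rewards.** The environment keeps a list of *opened* arms and their answers. If the played arm is on the list, let $\tilde W$ be its recorded answer. Otherwise let $\tilde W$ be the answer it would receive if it were named next.

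Put $L=2R\lambda^2$. Draw independent coins $I,I',I''$ with means
$$\pi=(4\theta L)^q,\qquad\pi'=(2\Delta)^q,\qquad\pi''=(3\omega)^q\pi .$$
An unopened arm is opened when $I=1$. The *ideal reward* is $\theta\tilde W$ for an arm that was already open, and $\theta I\tilde W/\pi$ otherwise.

Call the round *typical* if $|\tilde W|\le L$ and $|W-\tilde W|\le3\omega L$. The actual reward is
$$y=\begin{cases}\text{ideal reward}+\theta I''(W-\tilde W)/\pi''&\text{if the round is typical},\\ \theta I'W/\pi'&\text{otherwise.}\end{cases}$$
Once $n$ arms are open, rewards are noiseless. Condition on everything except the current coins. Then $y$ has mean $\theta W$ and, by (2), norm at most $\frac12$ in $L^{1+\delta}$. So Assumption 3.1 holds.

**The regret.** Take the largest $\Delta\le\frac12$ with $T\pi\le n/4$. With probability at least $3/4$, fewer than $n$ rounds have $I=1$.

On that event, apply Lemma D.3 in the game with ideal rewards. Use the directions of $\tilde a_c$, $\tilde b_c$, $b_c$, $a_c-\tilde a_c$ and $b_c-\tilde b_c$ for the played arm. Outside a negligible event, this gives
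$$|\tilde W|\le R\lambda^2+\lambda/d,\qquad|W-\tilde W|\le4\omega R\lambda^2+\lambda/d .$$
So each round is atypical with negligible probability.

By the choice of $k$,
$$T\pi''\le n(3\omega)^q=O\big(\lambda^{-2}k^{1+q/2}m^{-q/2}\big)=o(1).$$
Hence, with probability $1-o(1)$, no round has $I''=1$.

As in Appendix D.2, with probability $3/4-o(1)$ the actual and ideal games agree, and at least half of the rounds are typical. A typical round has $|W|\le2L$, and hence regret at least $\Delta/(20R)$. Therefore, for some codeword,
$$\mathbb ER_T\ge\frac{T\Delta}{80R}\ge\min\Big\{T,\ d^{\,1+\frac1{q+2}}\,T^{1-\frac1q}\Big\}\Big/\log^Cd .$$
Since $\frac1{q+2}=\frac\delta{1+3\delta}$, the theorem follows. ∎
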